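# How Far a Conjugate Gradient Method Can Stray from the Minimizer of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-parameter conjugate gradient method of Zhu, Yan, and Peng uses a one-sided Wolfe search. We ask how far its iterates can move from a minimizer of a continuously differentiable convex function on $\mathbb R^n$, relative to the initial distance. For each Armijo constant $0<\delta<1/2$, the worst ratio is finite and doubly exponential in $n$. For fixed $n\ge3$ and $\delta\to0$, its logarithm has order $\delta^{-(n-1)/2}$, up to a factor $\log^2(1/\delta)$. This second result assumes constant parameters satisfying a condition met by all sixteen published schemes. For steepest descent, which belongs to the family, changing to the strong Wolfe search changes the exponent to $n/2$. The lower bounds are realized by smooth strongly convex functions.

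## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and write $g_k=\nabla f(x_k)$. A conjugate gradient (CG) method for

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

takes steps $\alpha_k>0$ according to

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

Given $0<\delta<1/2$ and $\delta<\sigma<1$, the strong Wolfe search requires

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{4}$$

Zhu, Yan, and Peng [1] replace (4) by the one-sided condition

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le0. \tag{5}$$

On a convex function, such a step never passes the set of minimizers along its line. They study the criterion $|\beta_k|\le\beta_k^{\rm FR}:=\|g_k\|^2/\|g_{k-1}\|^2$, known for strong Wolfe searches from Gilbert and Nocedal [2]. They also modify a family of Dai and Yuan [3] to

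$$\beta_k=\frac{\max\{0,\min\{(1-\lambda_k)\|g_k\|^2,\ \lambda_kg_k^T(g_{k-1}-d_{k-1})\}\}}{(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kg_k^Td_{k-1}-(1-\lambda_k+\mu_k+\omega_k)g_{k-1}^Td_{k-1}}, \tag{6}$$

where $1/2<\lambda_k\le1$, $\mu_k,\omega_k\ge0$, and $\mu_k+\omega_k\le\lambda_k$. Their *Algorithm A* consists of (2), (3), (5), and (6). For $\lambda_k\equiv1$ it is steepest descent.

The analysis in [1] confines the iterates by assuming a bounded level set. We ask how much confinement the method itself provides. A *run* is a sequence $x_1,\dots,x_N$ generated by (2), with $N\ge2$ and $g_k\ne0$ for $k<N$. If $f$ is convex with a minimizer $x^*$, the *excursion* of the run is

$$X=\max_k\frac{\|x_k-x^*\|}{\|x_1-x^*\|}.$$

The closest earlier results concern steepest descent, for which (3) and convexity give

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+(1-2\delta)\|x_{k+1}-x_k\|^2. \tag{7}$$

Thus $X=1$ if $\delta\ge1/2$. In that regime, the theory of self-contracted curves [4, 5] even bounds the length of the path; see Gupta, Balakrishnan, and Ramdas [6] and Böhm and Daniilidis [7]. For $\delta<1/2$, Burachik et al. [8] and Kiwiel and Murty [9] prove convergence when the steps $\alpha_k$ are capped. The resulting distance bound depends on the cap and on $f$. Bolte and Pauwels [10] show that exact searches alone do not ensure convergence of the iterates. We know of no published determination of the worst excursion in the usual range $\delta<1/2$, even for steepest descent.

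Let $X_n^A(\delta)$ be the supremum of $X$ over all continuously differentiable convex functions on $\mathbb R^n$, their minimizers, and all runs of Algorithm A. Here $\sigma$ and the parameter sequences are fixed. Define $X_n^S(\delta)$ likewise for steepest descent with the strong Wolfe search. Theorem 12 proves the following.

- For fixed $\delta$, $\log\log X_n^A(\delta)$ has order $n$.
- For fixed $n\ge3$ and constant parameters satisfying (16), $\log X_n^A(\delta)=\delta^{-(n-1)/2+o(1)}$ as $\delta\to0$.
- For fixed $n\ge2$, $\log X_n^S(\delta)=\delta^{-n/2+o(1)}$ as $\delta\to0$.

In this sense, the one-sided search saves exactly one dimension.

We borrow three classical ideas. The first is the quasi-Fejér inequality (7), as used in [8]. The second is the volume argument for cutting-plane methods [11]. The third is the device of Dudley [12] and Bronshtein and Ivanov [13] of moving boundary points along their normals.

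Section 2 proves general upper bounds, and Section 3 verifies their hypotheses for (6). Section 4 constructs the examples. Section 5 compares the two searches, and Section 6 concludes.

## 2. A Criterion for Bounding the Excursion of CG Methods

We write $\mathbb B$ for the closed unit ball, $Q^\rho=Q+\rho\mathbb B$, and $|Q|$ for volume. Unless stated otherwise, $C$ denotes an absolute constant whose value may change.

**Assumption 1.** The function $f$ is convex and continuously differentiable, with a minimizer $x^*$. The run satisfies (3) with $0<\delta<1/2$. There is $\Gamma\ge1$ such that, for $2\le k<N$, we have $\beta_k\ge0$, $\beta_kg_k^Td_{k-1}\le0$, and at least one of

$$\text{(a)}\quad\|d_k\|\le\Gamma\|g_k\|,\qquad\qquad\text{(b)}\quad\beta_k\le(1-1/\Gamma)^2\beta_k^{\rm FR}.$$

Steepest descent with any steps obeying (3) is covered, with $\Gamma=1$.

Assumption 1 is in force throughout this section. We translate so that $x^*=0$. We may suppose that $X>1$ and truncate the run so that $X=\|x_N\|/\|x_1\|$. Put

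$$\gamma=\frac{\delta}{3\Gamma^4},\qquad q=\sqrt{1-\Gamma^{-2}}.$$

Then $6\le6\Gamma^2<1/\gamma$.

Let $1=k_1<\dots<k_{P-1}$ be the indices below $N$ at which (a) holds, and let $k_P=N$. *Block $j$* consists of the steps $k_j\le k<k_{j+1}$, and $L_j$ is their total length. Define

$$y_j=x_{k_j},\qquad \Omega_j=\{f\le f(y_j)\},\qquad V_j(z)=\|y_j-z\|^2+m_j^2,$$

where $m_1=0$ and $m_{j+1}=q(m_j+L_j)$.

**Lemma 2.** *For each $j<P$ there is an affine function $h_j$ with $h_j(y_j)=0$ and $\|\nabla h_j\|\le1/(3L_j)$ such that, for all $z\in\Omega_{j+1}$,*

$$h_j(z)\ge\gamma,\qquad V_{j+1}(z)\le V_j(z)+6\Gamma^2L_j^2\,(1-h_j(z)). \tag{8}$$

*Proof.* Since $g_k^Td_k\le-\|g_k\|^2$, the directions are nonzero and the values of $f$ decrease. Put $\ell_k=\|x_{k+1}-x_k\|$ and

$$u_k=\frac{d_k}{\|d_k\|},\quad \nu_k=-\frac{g_k}{\|g_k\|},\quad c_k=\frac{\|g_k\|}{\|d_k\|},\quad b_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|},\quad \psi_k=c_k\|g_k\|,$$

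with $b_1=0$. Then $u_k=b_ku_{k-1}+c_k\nu_k$ and $b_k\nu_k^Tu_{k-1}\ge0$. Consequently

$$b_k^2+c_k^2\le1\le b_k+c_k,\qquad \nu_k^Tu_k\ge c_k,\qquad f(x_k)-f(x_{k+1})\ge\delta\psi_k\ell_k.$$

At the first index of a block, $c_k\ge1/\Gamma$ and $b_k\le q$. At any other index, $b_k>1-1/\Gamma$. There (b) gives $b_k\le b_k^2\psi_k/\psi_{k-1}$, that is, $\psi_k\ge\psi_{k-1}/b_k$.

For $k$ in block $j$, let $\pi_k=\prod_{k_j<i\le k}b_i\in(0,1]$, so that $\psi_k\ge\psi_{k_j}/\pi_k$. With sums taken over the block, put

$$A_j=\sum\pi_k\ell_k\le L_j,\qquad \varphi_j(z)=\nu_{k_j}^T(z-y_j).$$

For $z\in\Omega_{j+1}$, convexity and the Cauchy–Schwarz inequality give

$$\varphi_j(z)\ge\frac{f(y_j)-f(y_{j+1})}{\|g_{k_j}\|}\ge\frac\delta\Gamma\sum\frac{\ell_k}{\pi_k}\ge\frac{\delta L_j^2}{\Gamma A_j}. \tag{9}$$

The numbers $T_k=u_k^T(z-x_k)$ satisfy

$$T_k=b_k(T_{k-1}-\ell_{k-1})+c_k\nu_k^T(z-x_k),$$

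and the last term is nonnegative for $k<k_{j+1}$. We use induction on $k$ through the successive blocks, with $b_k\le q$ at their first indices and $b_k\le1$ elsewhere. In block $j$ this yields

$$T_k\ge\frac{\pi_k}{\Gamma}\varphi_j(z)-m_j-\sum_{k_j\le i<k}\ell_i.$$

Hence

$$\|y_{j+1}-z\|^2-\|y_j-z\|^2=\sum(\ell_k^2-2\ell_kT_k)\le L_j^2+2m_jL_j-\frac{2A_j}{\Gamma}\varphi_j(z).$$

Moreover,

$$L_j^2+2m_jL_j+m_{j+1}^2-m_j^2\le2L_j^2+4m_jL_j-\Gamma^{-2}m_j^2\le6\Gamma^2L_j^2.$$

Together with (9), this proves the lemma for $h_j=A_j\varphi_j/(3\Gamma^3L_j^2)$. □

Put $r_j=V_j(0)^{1/2}$. Since $0\in\Omega_{j+1}$, Lemma 2 implies

$$\|y_j\|\ge3\gamma L_j,\qquad \|y_i-y_j\|\ge3\gamma L_j\quad(i>j),\qquad r_{j+1}\le r_j+2L_j\le r_j/\gamma. \tag{10}$$

By (8), $V_j(z)$ can increase only when $h_j(z)$ is small. The next lemma shows that, for a suitable $z$, this costs volume.

**Lemma 3.** *For every nonempty compact convex set $Q$ and $\rho>0$, there is a point $z(Q,\rho)\in Q$ with the following property. Let $Q\subset K'\subset K$ be compact convex sets, and let $W\ge1$. Suppose that an affine function $h$ vanishes at a point of $K$ and satisfies*

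$$\rho\|\nabla h\|\le\gamma/2,\qquad h\ge\gamma\ \text{ on }K',\qquad h(z(Q,\rho))\le W.$$

*Then*

$$|K^\rho|-|(K')^\rho|\ge\frac12\Big(\frac{\gamma}{6W}\Big)^n|Q^\rho|.$$

*Proof.* Let $\Pi$ be the nearest-point projection onto $Q$, and let $z(Q,\rho)$ be the mean of $\Pi x$ over $Q^\rho$. By Markov's inequality, $U=\{x\in Q^\rho:h(\Pi x)\le2W\}$ has volume at least $|Q^\rho|/2$. On $U$ we have $h<3W$.

Contract $U$ by the factor $\gamma/(6W)$ toward a zero of $h$ in $K$. The image lies in $K^\rho\cap\{h<\gamma/2\}$, which is disjoint from $(K')^\rho$. □

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that $t=\gamma^{C_0n^4}$ has the following property. If $J\le P$ and $r_j<1/2$ for all $j<J$, then*

$$\sum_{j<J,\ L_j\le t}L_j^2\le\gamma/16.$$

*Proof.* All indices in this proof are below $J$. Let $S=\sum L_j^2$ and $K_j=\Omega_j\cap\mathbb B$. Fix $0<\tau\le1$, and put $\rho=\gamma\tau/2$ and $W=\tau^{-1/n}$. Split the indices into $p\le1+n\log_2(1+1/\rho)$ intervals, on each of which $|K_j^\rho|$ varies by a factor of at most two.

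For one such interval $[j',j'']$, take $z=z(K_{j''},\rho)$. By Lemma 3, at most $2(6W/\gamma)^n$ indices in $[j',j'')$ satisfy both $L_j>\tau/2$ and $h_j(z)\le W$. Since $V_{j'}(z)\le9/4$, summing (8) gives

$$\sum_{j'\le j<j''}L_j^2h_j(z)\le1+\sum_{j'\le j<j''}L_j^2.$$

This controls the indices with $h_j(z)>W$. Adding over the intervals, and including their last indices, we obtain

$$\sum_{\tau/2<L_j\le\tau}L_j^2\le\frac{p+S}{W}+3p\tau^2\Big(\frac{6W}\gamma\Big)^n\le\tau^{1/(2n)}(S+\gamma^{-Cn}).$$

The last step uses $\log_2(1/\tau)\le3n\tau^{-1/(2n)}$ and $\gamma<1/6$. Summation over $\tau,\tau/2,\dots$ gives

$$\sum_{L_j\le\tau}L_j^2\le4n\,\tau^{1/(2n)}(S+\gamma^{-Cn}). \tag{11}$$

For $\tau_0=(8n)^{-2n}$, the factor before the parenthesis is $1/2$. By (10), the points $y_j$ with $L_j>\tau_0$ are $\gamma\tau_0$-separated in $\frac12\mathbb B$. There are therefore at most $(1+1/(\gamma\tau_0))^n$ of them, and each has $L_j\le1/\gamma$. It follows that $S\le\gamma^{-Cn^3}$. Substituting this into (11) proves the lemma for large $C_0$. □

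We now divide the outward motion into levels. Put

$$G=\frac1{\gamma t},\qquad R_i=G^i\|x_1\|.$$

Let $M$ be the integer with $G^{M+1}\le X<G^{M+2}$. Then

$$\log X\le C(M+2)\,n^4\log(1/\gamma), \tag{12}$$

so it suffices to bound $M$, and we may assume $M\ge1$.

For $0\le i\le M$, let $j_i$ be the first index with $r_{j_i}\ge R_i/2$. By (10), $r_{j_i}<R_{M+1}\le r_P$, so $j_i<P$. The rescaled level sets

$$Q_i=\mathbb B\cap R_i^{-1}\Omega_{j_i}$$

are compact and convex, and $Q_0\supset Q_1\supset\dots\supset Q_M\ni0$.

Call the run *regular* if (a) and $g_{k+1}^Td_k\le0$ hold for every $k<N$.

**Lemma 5.** *Let $1\le i\le M$ and $z\in Q_i$. There are a unit vector $e\in Q_{i-1}$, a point $y=\tau e$ with $0<\tau\le1/2$, and a vector $a$ with $\|a\|\le1/t$ such that*

$$a^T(w-y)\ge\gamma\quad(w\in Q_i),\qquad a^T(z-y)\le8. \tag{13}$$

*For a regular run, they can be chosen together with vectors $s$ and $a'\ne0$ satisfying*

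$$y+s\in Q_{i-1},\qquad a^Ts\ge\frac1{3\Gamma^4},\qquad a'^T(w-y)\ge a'^Ts\ge0\quad(w\in Q_i). \tag{14}$$

*Proof.* Rescale so that $R_i=1$. Since $G\ge8$,

$$V_1(z/8)\le(1/4)^2,\qquad V_{j_i}(z/8)\ge(3/8)^2.$$

The increase is at least $5/64$. By (8) and Lemma 4, blocks with $L_j\le t$ contribute at most $1/16$. Hence some $j<j_i$ has $L_j>t$ and $h_j(z/8)<1$. As $h_j(0)>0$, it follows that $h_j(z)<8$.

Take $y=y_j$ and $a=\nabla h_j$, so that (13) holds. By (10), $1/G<\|y\|<1/2$, and therefore $j\ge j_{i-1}$. Thus $e=y/\|y\|$ belongs to $\mathbb B\cap G\,\Omega_{j_{i-1}}=Q_{i-1}$.

In a regular run each block is a single step. Put $\ell=\min\{L_j,1/2\}$ and choose instead

$$a=\frac{\nu_j}{3\Gamma^3\ell},\qquad s=\ell u_j,\qquad a'=\nu_{j+1}.$$

The vector $a'$ is defined because $j+1\le j_i<P$. If $\ell=L_j$, then $a$ is unchanged. Otherwise $a$ is a larger multiple of $\nu_j$ with $\|a\|\le2/3$, so (13) still holds.

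The point $y+s$ lies in $\mathbb B\cap\Omega_j\subset Q_{i-1}$, and $\nu_j^Tu_j\ge1/\Gamma$. Finally, for $w\in Q_i$, convexity and the one-sided condition give

$$a'^T(w-y)\ge a'^T(x_{j+1}-x_j)\ge a'^Ts\ge0.\qquad\square$$

**Theorem 6.** *Under Assumption 1, the following bounds hold.*

1. *$\log X\le(C/\gamma)^n\log^2(1/\gamma)$, with $C$ absolute.*
2. *If $n\ge2$, then $\log X\le C_{n,\Gamma}\,\gamma^{-n/2}\log^2(1/\gamma)$.*
3. *For a regular run, $\log X\le C_{n,\Gamma}\,\gamma^{-(n-1)/2}\log^2(1/\gamma)$ if $n\ge3$, and $\log X\le C_\Gamma\log^2(1/\gamma)$ if $n=2$.*

*Proof.* For part 1, put $\rho=\gamma t/2$ and use Lemma 5 with $z=z(Q_i,\rho)$. Lemma 3 gives

$$|Q_{i-1}^\rho|\ge\big(1+\tfrac12(\gamma/48)^n\big)|Q_i^\rho|.$$

Hence $M\le4n(48/\gamma)^n\log(1+1/\rho)$, and (12) applies.

For parts 2 and 3, the positive constants $c,C$ may depend on $n$ and $\Gamma$. We use John's theorem [14]: a nonempty compact convex set $Q\subset\mathbb R^n$ satisfies $z+E\subset Q\subset z+nE$ for some point $z$ and some possibly degenerate ellipsoid $E$ centered at zero. In particular, $z-(w-z)/n\in Q$ for $w\in Q$. An affine function $h\ge0$ on $Q$ therefore satisfies $h\le(n+1)h(z)$ on $Q$.

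*Normalization.* Split $0,\dots,M$ into at most $C\log(1/\gamma)$ intervals, on each of which $|Q_i^t|$ varies by a factor of at most two. Fix one of them, $[i',i'']$. For $i'<i\le i''$, apply Lemma 5 with $z$ the John center of $Q_i$. The oscillation of $w\mapsto a^Tw$ on $Q_i^t$ is then at most $8(n+1)+2$.

Choose an invertible linear map $T$ such that $T(Q_{i'}^t)$ lies between concentric balls of radii $1$ and $n$. Each $T(Q_i^t)$ lies in $2n\mathbb B$ and has volume at least $|\mathbb B|/2$. Its width in every direction is thus at least $c$, which gives $\|T^{-T}a\|\le C$. Also, $Q_{i'}^t$ has diameter at most $4$ and its image contains a unit ball, so $\|Te\|\ge1/2$.

Apply $T$ to the sets $Q_i$ and to $e,y,s$. Apply $T^{-T}$ to $a,a'$ and normalize these two vectors to length one. Keeping the same names, we have

$$\tfrac12\le\|e\|\le2n,\qquad a^T(w-y)\ge\eta:=c\gamma\quad(w\in Q_i),$$

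where we may assume $\eta\le1$. In the regular case we also have $\|s\|\le2n$ and $a^Ts\ge c_1=c_1(n,\Gamma)>0$, and the last inequalities of (14) persist.

Consider

$$\Phi_i=\int_{(2n+4)\mathbb B}\operatorname{dist}(p,Q_i)^2\,dp.$$

These numbers are nondecreasing and bounded by $C$. We estimate their increments, using a small constant $\varepsilon=\varepsilon(n,\Gamma)>0$ fixed below.

*Case 1: some point of $Q_{i-1}$ is at distance at least $\varepsilon$ from $Q_i$.* On the ball of radius $\varepsilon/4$ around that point, the integrand increases by at least $\varepsilon^2/2$. Thus $\Phi_i-\Phi_{i-1}\ge c$.

*Case 2: every point of $Q_{i-1}$ is within $\varepsilon$ of $Q_i$.* Since $0\in Q_i$, we have $a^Te\le0$. Since $e$ is within $\varepsilon$ of $Q_i$, we have $(1-\tau)a^Te\ge-\varepsilon$. Therefore $-2\varepsilon\le a^Te\le0$. For small $\varepsilon$, the Gram determinant of $e,a$ is at least $c$.

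In the regular case, the same argument gives $-2\varepsilon\le a'^Te\le0$. As $y$ is within $\varepsilon$ of $Q_i$, we also have $0\le a'^Ts\le\varepsilon$. Testing against $s$ gives

$$\|a\pm a'\|\ge\frac{c_1-\varepsilon}{2n}.$$

For small $\varepsilon$, the Gram determinant of $e,a,a'$ is therefore at least $c$. In particular, Case 2 cannot occur for a regular run in the plane.

Now take $x$ on the segment $[e/2,e]\subset Q_{i-1}$ and $\zeta=\theta a+\theta'a'$, with $\theta\in[1,2]$ and $\theta'\in[0,1]$. For part 2, omit the term $\theta'a'$. The signs of $a^Te$ and $a'^Te$ show that $\zeta^T(w-x)\ge\eta$ on $Q_i$. If $\|v\|^2\le\eta$ and $p=x-\zeta+v$, then for every $w\in Q_i$,

$$\|p-w\|^2-\|p-x\|^2=\|w-x\|^2+2(\zeta-v)^T(w-x)\ge2\eta-\|v\|^2\ge\eta. \tag{15}$$

All these points $p$ lie in $(2n+4)\mathbb B$, and the integrand increases by at least $\eta$ at each of them.

Take $v$ orthogonal to $e,a$, and in the regular case also to $a'$. The Gram bounds show that the points $p$ fill a volume of at least $c\eta^{(n-2)/2}$, or $c\eta^{(n-3)/2}$ in the regular case. Hence $\Phi_i-\Phi_{i-1}$ is at least $c\gamma^{n/2}$, respectively $c\gamma^{(n-1)/2}$.

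Each interval thus contains at most $C\gamma^{-n/2}$ indices. For a regular run it contains at most $C\gamma^{-(n-1)/2}$, and at most $C$ when $n=2$. Multiplying by the number of intervals and using (12) finishes the proof. □

## 3. Properties of the Three-Parameter Formula

It is shown in [1] that (6) is bounded by $\beta_k^{\rm FR}$. The criterion above needs a stronger estimate.

**Lemma 7.** *For all admissible parameters, (2), (5), and (6) imply*

$$0\le\beta_k\le\tfrac12\beta_k^{\rm FR},\qquad \|g_k\|^2\le-g_k^Td_k\le2\|g_k\|^2.$$

*Thus, on a continuously differentiable convex function with a minimizer, Algorithm A satisfies Assumption 1 with $\Gamma=4$.*

*Proof.* We use induction and omit the subscripts of the parameters. Put

$$r=-\frac{g_{k-1}^Td_{k-1}}{\|g_{k-1}\|^2}\in[1,2],\qquad s=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}\in[0,\sigma].$$

The denominator of (6) is $D\|g_{k-1}\|^2$, where

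$$D=1-\mu-\omega+\big(1-\lambda+\omega+\mu(1-s)\big)r\ge2-\lambda-\mu s.$$

This is positive, and it is at least $2(1-\lambda)$ because $\mu\le\lambda$. The bound on $\beta_k$ follows. Then

$$-\frac{g_k^Td_k}{\|g_k\|^2}=1+\frac{\beta_k}{\beta_k^{\rm FR}}\,sr\in[1,2].$$

Finally, $(1-1/4)^2>1/2$, so (b) holds with $\Gamma=4$. □

The second term in the minimum in (6) gives regularity.

**Lemma 8.** *Suppose that the parameters are constant and*

$$\lambda=1\qquad\text{or}\qquad\sigma\mu\le(2-\sigma)(1-\lambda). \tag{16}$$

*Then every run of Algorithm A is regular, with $\Gamma$ depending only on $\lambda,\mu,\omega,\sigma$.*

*Proof.* If $\lambda=1$, take $\Gamma=1$. Otherwise, keep the preceding notation and put $\rho=\|g_k\|/\|g_{k-1}\|$. Write the numerator of (6) as $H\|g_k\|\|g_{k-1}\|$. Then

$$0\le H\le(1-\lambda)\rho,\qquad H\le\lambda(1+sr/\rho).$$

Hence $H(H-\lambda)\le\lambda(1-\lambda)sr$. So $H\le H_*(s,r)$, the positive root of the corresponding equation.

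Since $r\ge1$, condition (16) gives

$$D-\lambda-(1-\lambda)sr\ge(2-s)(1-\lambda)-s\mu\ge0,$$

with strict inequality at $s=0$. Thus $D>\lambda$ and $D(D-\lambda)>\lambda(1-\lambda)sr$, which means $D>H_*$. By compactness, $H_*/D\le\chi<1$ on $[0,\sigma]\times[1,2]$. It follows that

$$\frac{\|d_k\|}{\|g_k\|}\le1+\chi\frac{\|d_{k-1}\|}{\|g_{k-1}\|},$$

and we may take $\Gamma=1/(1-\chi)$. □

The experiments in [1] use $\sigma=1/2$, for which (16) reads $\lambda=1$ or $\mu\le3(1-\lambda)$. All sixteen schemes in Table 1 of [1] satisfy it.

## 4. Worst-Case Examples

Call a sequence $p_1,\dots,p_N$ with steps $s_k=p_{k+1}-p_k$ *$\delta$-admissible* if

$$s_k^T(p_j-p_k)>\delta\|s_k\|^2\qquad(k<j). \tag{17}$$

Its excursion is $\max_k\|p_k-p_N\|/\|p_1-p_N\|$.

Let $\mathcal F_m$ be the class of strongly convex $C^\infty$ functions on $\mathbb R^m$ with Lipschitz gradient. An *FR-bounded rule* computes $\beta_k$ from $k$, $g_1,\dots,g_k$, and $d_1,\dots,d_{k-1}$, and satisfies $|\beta_k|\le\beta_k^{\rm FR}$ whenever $g_{i+1}^Td_i=0$ for all $i<k$. Examples are (6) and the Fletcher–Reeves and Dai–Yuan formulas.

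**Lemma 9.** *Suppose that $\mathbb R^m$ contains a $\delta$-admissible sequence with excursion $E$.*

1. *For every $\sigma>0$, some function in $\mathcal F_m$ has a steepest descent run satisfying (3) and (4) with excursion $E$.*
2. *For every FR-bounded rule, some function in $\mathcal F_{m+1}$ has a run with exact line searches that satisfies (3) and (5) and has excursion at least $E/2$.*

*Proof.* For part 2, first replace the sequence by

$$(p_1,\tau),\ (p_2,\tau),\ (p_2,2\tau),\ (p_3,2\tau),\ \dots,\ (p_N,(N-1)\tau).$$

This sequence is $\delta$-admissible and its consecutive steps are orthogonal. Its excursion tends to $E$ as $\tau\downarrow0$. Fix a small $\tau$ and relabel it $p_1,\dots,p_N$.

In both parts, choose $\delta'>\delta$ for which (17) still holds. For small $\kappa>0$, set $f_k=\delta'\kappa^k\|s_k\|^2$ for $k<N$, and set $f_N=0$, $g_N=0$. Start at $x_1=p_1$ and use (2) with $\alpha_k=\kappa^{-k}$.

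In part 1, prescribe $g_k=-\kappa^ks_k$ and $\beta_k=0$. Then $x_k=p_k$, and (4) holds for small $\kappa$.

In part 2, prescribe $g_1=-\kappa s_1$. For $1<k<N$, let $g_k$ be the projection of $-\kappa^ks_k$ onto $d_{k-1}^{\perp}$, and let the rule determine $\beta_k$. Induction, using $s_k\perp s_{k-1}$, shows that $\beta_k=O(\kappa^2)$ and

$$\kappa^{-k}g_k\to-s_k,\qquad\kappa^{-k}d_k\to s_k,\qquad x_{k+1}\to p_{k+1}\qquad(\kappa\to0).$$

In both parts, the data satisfy (3) for small $\kappa$ because $\delta'>\delta$. They also satisfy

$$f_k+g_k^T(x_j-x_k)<f_j\qquad(j\ne k). \tag{18}$$

Indeed, for $k<j$ the left side divided by $\kappa^k$ has a negative limit. For $k>j$ it is $O(\kappa^{j+1})$, whereas $f_j$ is a positive multiple of $\kappa^j$.

By (18), for small $\varepsilon>0$ only the $k$th term of

$$F(x)=\max_k\big\{f_k+g_k^T(x-x_k)+\varepsilon\|x-x_k\|^2\big\}$$

is active near $x_k$. The function $F-\varepsilon\|\cdot\|^2$ is convex and Lipschitz. Convolve $F$ with a smooth even probability density of small support. The result lies in the required class, and near all the $x_k$ it differs from $F$ by one common constant. It therefore realizes the run, with minimizer $x_N$. □

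**Lemma 10.** *There are $\delta$-admissible sequences in $\mathbb R^m$ whose excursions $E$ satisfy the following bounds.*

1. *For fixed $0<\delta<1/2$ and all large $m$, $\log E\ge e^{c_\delta m}$, where $c_\delta>0$.*
2. *For fixed $m\ge2$ and all small $\delta$, $\log E\ge c_m\delta^{-m/2}$, where $c_m>0$.*

*Proof.* We find vectors $w_1,\dots,w_K$ and factors $\rho_k\ge1$ such that $z_k=\rho_kw_{k+1}-w_k$ satisfies

$$z_k^Tw_j\ge0\quad(j>k),\qquad -z_k^Tw_k>\delta\|z_k\|^2. \tag{19}$$

The points $p_k=\rho_1\cdots\rho_{k-1}w_k$, followed by $p_{K+1}=0$, are then $\delta$-admissible.

*Part 1.* Fix a small $\varepsilon>0$. Two independent uniform vectors in $\{\pm(m-1)^{-1/2}\}^{m-1}$ have inner product of modulus above $\eta$ with probability at most $2e^{-(m-1)\eta^2/2}$ [15]. A union bound gives

$$K=\big\lfloor e^{(m-1)\varepsilon^4/36}\big\rfloor$$

unit vectors $\xi_k$ with $|\xi_i^T\xi_j|\le\varepsilon^2/3$ for $i\ne j$.

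Take $w_k=(\sqrt\varepsilon,\xi_k)$ and $\rho_k=1+\varepsilon$. For $j>k$,

$$z_k^Tw_j\ge(1+\varepsilon)(\varepsilon-\varepsilon^2/3)-(\varepsilon+\varepsilon^2/3)\ge0.$$

Also $-z_k^Tw_k=1+O(\varepsilon)$ and $\|z_k\|^2=2+O(\varepsilon)$, uniformly in $k$ and $m$. Since $\delta<1/2$, (19) holds for some $\varepsilon$ depending only on $\delta$. The excursion is $(1+\varepsilon)^{K-1}$.

*Part 2.* Let $h^2=500\delta\le1$ and $\varepsilon=h^2/40$. Map the grid

$$h\mathbb Z^{m-2}\cap\big[0,1/(4\sqrt m)\big]^{m-2}$$

to the unit sphere of $\mathbb R^{m-1}$ by $u\mapsto(\sqrt{1-\|u\|^2},u)$. For $m=2$ the grid is one point. Distinct images have squared distance at least $h^2$, and images of neighbors have squared distance at most $16h^2/15$. All inner products of images are at least $7/8$.

Choose a path through neighboring grid points that visits each point once. Traverse it in passes $l=0,\dots,\lfloor1/(4h^2)\rfloor$, alternately forward and backward, repeating the endpoint at each turn. This lists unit vectors $\theta_1,\dots,\theta_K$ with $K\ge c_mh^{-m}$. For $k$ in pass $l$, put

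$$a_k=\tfrac12-lh^2\in[\tfrac14,\tfrac12],\qquad w_k=(1,(-1)^ka_k\theta_k),\qquad \rho_k=\frac{\|w_k\|^2-\varepsilon}{w_k^Tw_{k+1}}.$$

Then $33/32\le\rho_k\le2$, $\|z_k\|^2<12$, and $-z_k^Tw_k=\varepsilon>12\delta$. This is the second condition in (19).

For the first condition, we must show that $\Delta:=z_k^T(w_j-w_k)\ge\varepsilon$ for $j>k$. With $v=a_k\theta_k+\rho_ka_{k+1}\theta_{k+1}$, we have

$$\Delta=v^T\big(a_k\theta_k-(-1)^{j-k}a_j\theta_j\big),\qquad v^T\theta_i\ge\tfrac7{16}\quad\text{for all }i.$$

If $j-k$ is odd, then $\Delta\ge7/32>\varepsilon$. If it is even, then

$$\Delta=\frac{a_k}2\Big[a_k\|\theta_k-\theta_j\|^2+\rho_ka_{k+1}\big(\|\theta_{k+1}-\theta_j\|^2-\|\theta_{k+1}-\theta_k\|^2\big)\Big]+(a_k-a_j)v^T\theta_j.$$

When $j$ and $k$ lie in the same pass, $\theta_j$ differs from both $\theta_k$ and $\theta_{k+1}$, so

$$\Delta\ge\tfrac12a_k^2\big(1-\tfrac2{15}\big)h^2\ge\varepsilon.$$

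When $j$ lies in a later pass, $a_k-a_j\ge h^2$, so

$$\Delta\ge\big(\tfrac7{16}-\tfrac4{15}\big)h^2\ge\varepsilon.$$

Thus (19) holds, and $E\ge\frac12(33/32)^{K-1}$. □

**Theorem 11.** *For every FR-bounded rule, there are functions in $\mathcal F_n$ and runs with exact line searches, satisfying (3) and (5), for which*

- *$\log X\ge e^{c_\delta n}$, when $0<\delta<1/2$ is fixed and $n$ is large;*
- *$\log X\ge c_n\delta^{-(n-1)/2}$, when $n\ge3$ is fixed and $\delta$ is small.*

*Proof.* Apply Lemmas 10 and 9(2) with $m=n-1$, decreasing the positive constants if necessary. □

## 5. Application to the Choice of Line Search

We can now compare the two searches.

**Theorem 12.** *Fix $\sigma\in(0,1)$, and let $0<\delta<\min\{1/2,\sigma\}$.*

1. *For all admissible parameter sequences, $X_n^A(\delta)$ is finite for every $n$. There are $c,C>0$, depending only on $\delta$, such that for all large $n$,*
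$$\exp(e^{cn})\le X_n^A(\delta)\le\exp(e^{Cn}).$$

2. *Fix $n\ge3$ and constant parameters satisfying (16). There are $c,C>0$ such that for all small $\delta$,*
$$c\,\delta^{-(n-1)/2}\le\log X_n^A(\delta)\le C\,\delta^{-(n-1)/2}\log^2(1/\delta).$$
*For the same parameters, $\log X_2^A(\delta)\le C\log^2(1/\delta)$.*

3. *Fix $n\ge2$. There are $c,C>0$ such that for all small $\delta$,*
$$c\,\delta^{-n/2}\le\log X_n^S(\delta)\le C\,\delta^{-n/2}\log^2(1/\delta).$$

*Proof.* The lower bounds in parts 1 and 2 are Theorem 11. The upper bound in part 1 follows from Lemma 7 and Theorem 6(1). Those in part 2 follow from Lemma 8 and Theorem 6(3). For part 3, use Lemmas 10(2) and 9(1) with $m=n$, and Theorem 6(2) with $\Gamma=1$. □

The effect is already large in low dimension for the customary value $\delta=10^{-4}$.

**Example 13.** Put $K=5000$ and $a_k=\frac12-(k-1)\delta$ for $1\le k\le K+1$. In the plane, take

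$$w_k=(1,(-1)^ka_k),\qquad \rho_k=\frac{1+a_ka_{k+2}}{1-a_{k+1}a_{k+2}}.$$

Then $z_k=v_k\,(a_{k+2},(-1)^{k+1})$, where $v_k=a_k+\rho_ka_{k+1}\le4/3$. Therefore $z_k^Tw_j\ge0$ for $j>k$, while $-z_k^Tw_k=2\delta v_k$ and $\|z_k\|^2\le5v_k/3$. So (19) holds. Moreover,

$$\sum_{k<K}\log\rho_k\ge2\sum_{k<K}a_{k+2}^2\ge\tfrac23\,4998^3\,\delta^2>832.$$

By Lemma 9, Algorithm A has an excursion above $10^{360}$ on a smooth strongly convex function of three variables. Every line search in that run is exact and satisfies (3) and (5). For steepest descent with the strong Wolfe search, two variables suffice.

These examples are necessarily very ill-conditioned, since the excursion of any descent method on a function in $\mathcal F_n$ is at most the square root of its condition number. They show the limits of what the line search conditions guarantee, and do not describe typical computations.

## 6. Conclusion

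On a convex function with a minimizer, Algorithm A stays within a multiple of its initial distance that does not depend on the function. No bounded level set, Lipschitz constant, or cap on the steps is needed. For every $0<\delta<1/2$, the best multiple is doubly exponential in the dimension. For steepest descent in dimension $n\ge3$, the one-sided search lowers the exponent of $1/\delta$ in its logarithm from $n/2$ to $(n-1)/2$.

Two gaps remain. We have not removed the factor $\log^2(1/\delta)$. Also, for parameters that vary or violate (16), Theorems 6(2) and 11 place the exponent only between $(n-1)/2$ and $n/2$.

## References

[1] T. Zhu, Z. Yan, and X. Peng, "A modified nonlinear conjugate gradient method for engineering computation," *Mathematical Problems in Engineering*, vol. 2017, Article ID 1425857, 2017.

[2] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

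[3] Y. H. Dai and Y. Yuan, "A three-parameter family of nonlinear conjugate gradient methods," *Mathematics of Computation*, vol. 70, pp. 1155–1167, 2001.

[4] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

[6] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021; arXiv:1908.01089.

[7] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," *Journal of Convex Analysis*, vol. 29, pp. 119–128, 2022.

[8] R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter, "Full convergence of the steepest descent method with inexact line searches," *Optimization*, vol. 32, pp. 137–146, 1995.

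[9] K. C. Kiwiel and K. Murty, "Convergence of the steepest descent method for minimizing quasiconvex functions," *Journal of Optimization Theory and Applications*, vol. 89, pp. 221–226, 1996.

[10] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[13] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, pp. 852–853, 1975.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, pp. 187–204, Interscience, 1948.

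[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
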